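\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\p}{\mathbf{p}}
\newcommand{\peq}{\mathbf{p}^{\mathrm{eq}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Search Sequences Does the Classical Search Game Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A hider picks one of $n$ boxes, and a searcher wants to find the hider in the least expected time. A search of box $i$ lasts $t_i$ time units and, if the hider is there, succeeds with probability $q_i$. Clarkson, Lin and Glazebrook proved that the searcher can play this zero-sum game optimally by randomizing among $n$ search sequences. We obtain bounds that do not involve $n$. If the detection probabilities take $d$ distinct values, then $d-1+\lceil\log_2 (1/(1-q_{\max}))\rceil$ sequences suffice. If the game is cyclic and the hider survives one cycle with probability $\rho$, then $\lceil\log_2(1/\rho)\rceil$ sequences suffice, and this bound is attained for every $\rho$. In particular, an optimal pure strategy exists whenever $\rho\geq 1/2$. In every game, $k$ sequences come within a factor $1+q_{\max}^2/(2^k-1)$ of the value, and the worst-case error decays no faster than exponentially in $k$. We also show that almost every acyclic game needs all $n$ sequences for exact optimality.
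\end{abstract}

\section{Introduction}

A hider takes up position in one of $n\geq 2$ boxes, and a searcher inspects one box after another until the hider is discovered. Each search of box $i$ uses $t_i>0$ units of time. If the hider is there, it succeeds with probability $q_i\in(0,1)$, independently of earlier searches. The searcher pays the hider the expected time until discovery. A pure strategy for the searcher is an infinite sequence of boxes, and optimal play usually calls for a lottery over several such sequences. This paper asks how many are needed.

The game goes back to \citet{Bram1963}, who proved that an optimal search strategy exists when all search times are equal. For two such boxes, \citet{Gittins1989} shows that two sequences are enough. The general result is the main theorem of \citet{CLG}: some optimal search strategy mixes at most $n$ sequences, each of which follows an index rule and resolves all ties by one fixed ordering of the boxes. \citet{CL} build a convergent algorithm on this theory.

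Smaller mixtures are known in special cases. \citet{Ruckle1991} gives an optimal pure strategy for identical boxes with detection probability $1/2$. The work closest to ours is that of \citet{BLL}. They show that, for identical boxes, two sequences always suffice, and one suffices if and only if the detection probability is at most $1/2$. They also study \emph{cyclic} games, in which $(1-q_1)^{x_1}=\cdots=(1-q_n)^{x_n}=\rho$ for some coprime positive integers $x_i$. Their main theorem gives an optimal pure strategy if $\rho\geq 1-1/n$ and it is optimal to hide in box $i$ with probability proportional to $t_i/q_i$. For a common detection probability $q$ and arbitrary search times, this requires $q\leq 1/n$.

Our contribution is to remove the number of boxes from these bounds. Write $\kappa(G)$ for the least number of sequences mixed by an optimal search strategy in the game $G$, write $d$ for the number of distinct detection probabilities, and write $q_{\max}$ for the largest of them. We prove that
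\begin{align}
\kappa(G)&\leq d-1+\left\lceil\log_2\frac{1}{1-q_{\max}}\right\rceil &&\text{in every game (Theorem \ref{thm:types}),} \label{eq:intro1}\\
\kappa(G)&\leq \left\lceil\log_2\frac1\rho\right\rceil &&\text{in every cyclic game (Theorem \ref{thm:binary}).} \label{eq:intro2}
\end{align}
For instance, if a region is divided into cells of three terrain types, each type with its own detection probability of at most $0.9$, then six sequences suffice, whatever the number of cells and their search times. By \eqref{eq:intro2}, the threshold $1-1/n$ of \citet{BLL} drops to $1/2$, which is best possible, and their hypothesis on the hider is not needed. Theorem \ref{thm:binary} also shows that, in every game, $k$ sequences guarantee at most $1+q_{\max}^2/(2^k-1)$ times the value.

We complement these results with lower bounds. The bound \eqref{eq:intro2} is attained for every $\rho$. The bound \eqref{eq:intro1} is attained for every $d\leq n$ by games with $q_{\max}\leq1/2$, and for $d=1$ its logarithmic term is correct up to a doubly logarithmic factor. In the worst case, a relative error $\epsilon$ requires order $\log(1/\epsilon)$ sequences. Finally, for almost all search times, $n$ sequences are necessary if ties must be resolved by fixed orderings. Any improvement on the theorem of \citet{CLG} therefore has to vary the orderings during the search.

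Our method has several antecedents. Replacing a lottery by variation over time is the idea used by \citet{BLL}, and it appears for repeated games in \citet{Sorin1986} and \citet{FM1991}. Those arguments treat the available payoff vectors as the corners of a simplex, which is the source of the threshold $1-1/n$. We use instead that the payoff vectors of the best responses to a hiding strategy span a graphic zonotope, as is known for completion times on a single machine \citep[see][]{HMU2016}. \citet{AFS2024} prove that every zonotope is the average of itself and its vertex set, and derive a strong form of Maurey's approximation lemma from this property. Our rounding lemma is a variant for graphic zonotopes in which each edge has its own sequence of step sizes. For background on box search games, see the review by \citet{Lidbetter2025}.

Section \ref{sec:model} fixes notation and records the known results we use. Section \ref{sec:flows} represents tie-breaking by flows and proves the rounding lemma. Section \ref{sec:upper} contains the upper bounds and Section \ref{sec:lower} the lower bounds. Section \ref{sec:conclusion} lists what remains open.

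\section{Model and Preliminaries} \label{sec:model}

Write $r_i\equiv 1-q_i$ for the overlook probability of box $i$. A \emph{search sequence} is an element of $\{1,\ldots,n\}^\infty$, and a mixed search strategy, or \emph{mixture}, is a probability distribution on countably many search sequences. For a pure or mixed search strategy $\eta$, let $V_i(\eta)$ be the expected time to detection when the hider is in box $i$. For a hiding strategy $\p=(p_1,\ldots,p_n)$, put
\[
v(\p,\eta)\equiv\sum_{i=1}^n p_iV_i(\eta),\qquad v(\p)\equiv\inf_\xi v(\p,\xi).
\]
Searching the boxes in rotation shows that $v(\p)<\infty$. We call $\p$ \emph{interior} if all $p_i>0$. One interior strategy is $\peq$, given by
\begin{equation} \label{eq:peq}
p^{\mathrm{eq}}_i\equiv\frac{t_i/q_i}{M},\qquad M\equiv\sum_{j=1}^n\frac{t_j}{q_j}.
\end{equation}

\begin{definition}
Let $\p$ be interior and put $\psi_i\equiv p_iq_i/t_i$. For $m\geq0$, the \emph{look} $(i,m)$ is the $(m+1)$st search of box $i$, and its \emph{index} is $\psi_ir_i^m$. A \emph{Gittins search sequence} against $\p$ always makes a look of largest index among those not yet made. It is \emph{consistent} if a single permutation of the boxes decides all of its ties. We write $\C_\p$ for the set of Gittins search sequences against $\p$, and $\widehat\C_\p$ for the consistent ones.
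\end{definition}

The sequences minimizing $v(\p,\cdot)$ are exactly those in $\C_\p$ (Blackwell, reported in \citealp{Matula1964}; \citealp{Ross1983}). We also rely on the following results.

\begin{theorem}[\citealp{CLG}] \label{thm:CLG}
The game $G$ has a value $v^*$, and both players have optimal strategies. Moreover:
\begin{enumerate}[label={[\arabic*.]}]
\item Every optimal hiding strategy is interior.
\item The strategies $\p$ and $\eta$ are both optimal if and only if $\eta$ mixes only elements of $\C_\p$ and $V_1(\eta)=\cdots=V_n(\eta)$. The common value is then $v^*$.
\item If $\p$ is optimal, then some mixture of at most $n$ elements of $\widehat\C_\p$ is optimal. Hence $\kappa(G)\leq n$.
\end{enumerate}
\end{theorem}

Our bounds depend on how soon a tie between two boxes comes back.

\begin{definition}
For $i\neq j$, let $\rho_{ij}$ be the largest number of the form $r_i^a=r_j^b$ with positive integers $a$ and $b$, and let $\rho_{ij}\equiv0$ if there is none.
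\end{definition}

If $\rho_{ij}>0$, then the common powers of $r_i$ and $r_j$ are exactly $\rho_{ij},\rho_{ij}^2,\ldots$. The game is \emph{cyclic with parameter $\rho$} if $r_1^{x_1}=\cdots=r_n^{x_n}=\rho$ for positive integers $x_i$ with greatest common divisor $1$. In this case $\rho_{ij}\geq\rho$ for all $i\neq j$. The game is \emph{acyclic} if all $\rho_{ij}=0$.

\section{Properties of Gittins Search Sequences} \label{sec:flows}

This section describes the payoffs that the searcher can obtain by breaking ties in different ways.

\subsection{Tie-Breaking as a Flow}

A \emph{flow} is an antisymmetric real $n\times n$ matrix $f$. Its \emph{divergence} $\partial f$ is the vector with entries $\partial_if\equiv\sum_jf_{ij}$, which sum to zero. A \emph{capacity} is a symmetric nonnegative matrix with zero diagonal. Absolute values of matrices, and inequalities between them, are taken entrywise. Given a capacity $u$ and a permutation $\sigma$ of the boxes, define the flow $u[\sigma]$ by
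\[
u[\sigma]_{ij}\equiv\begin{cases}u_{ij}&\text{if $j$ precedes $i$ in $\sigma$},\\-u_{ij}&\text{otherwise.}\end{cases}
\]

Fix an interior $\p$. The distinct indices of the looks form a sequence $\gamma_1>\gamma_2>\cdots$ tending to $0$. The looks of index $\gamma_s$ make up \emph{level} $s$, and we write $B_s$ for the set of boxes with a look in this level. A Gittins search sequence goes through the levels in turn, and in level $s$ it searches each box of $B_s$ once. Every choice of permutations $\sigma_1,\sigma_2,\ldots$ thus gives an element of $\C_\p$, which searches $B_s$ in the order $\sigma_s$, and every element of $\C_\p$ arises in this way. Define capacities
\[
w^s_{ij}\equiv\begin{cases}\gamma_st_it_j/2&\text{if $i,j\in B_s$ and $i\neq j$},\\0&\text{otherwise,}\end{cases}
\qquad W\equiv\sum_{s\geq1}w^s.
\]
If distinct boxes $i$ and $j$ lie in $B_s$, then $\gamma_s\leq\psi_i$. The later levels containing both have indices $\gamma_s\rho_{ij},\gamma_s\rho_{ij}^2,\ldots$, and there are no such levels if $\rho_{ij}=0$. Therefore $W$ is finite, and
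\begin{equation} \label{eq:tail}
w^s_{ij}\leq\frac{p_iq_it_j}{2}\quad\text{and}\quad\sum_{l>s}w^l_{ij}=\frac{\rho_{ij}}{1-\rho_{ij}}\,w^s_{ij}\qquad\text{whenever }w^s_{ij}>0.
\end{equation}
The \emph{flow of} the sequence given by $\sigma_1,\sigma_2,\ldots$ is $\sum_sw^s[\sigma_s]$. The flow of a mixture of elements of $\C_\p$ is the corresponding weighted average of their flows.

\begin{lemma} \label{lem:flow}
For every interior $\p$ there are numbers $c_1,\ldots,c_n$ with sum $v(\p)$ such that the flow $f$ of any mixture $\eta$ of elements of $\C_\p$ satisfies $|f|\leq W$ and
\[
p_iV_i(\eta)=c_i+\partial_if,\qquad i=1,\ldots,n.
\]
\end{lemma}

\begin{proof}
The bound $|f|\leq W$ is immediate, and by linearity it is enough to prove the identity for a single sequence. Let the look $(i,m)$ lie in level $s$. It finds the hider with probability $p_iq_ir_i^m=\gamma_st_i$, and it ends at time
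\[
\Bigg(\sum_{l<s}\sum_{j\in B_l}t_j+t_i+\frac12\sum_{j\in B_s\setminus\{i\}}t_j\Bigg)+\frac12\sum_{j\in B_s\setminus\{i\}}\pm t_j,
\]
where the sign is positive if $j$ precedes $i$ in $\sigma_s$. Multiply by $\gamma_st_i$ and sum over the levels containing $i$. The last term contributes $\partial_if$. The bracket contributes a number $c_i$ that does not depend on the permutations, and it is finite because $v(\p)$ is. Summing over $i$ gives $\sum_ic_i=v(\p)$.
\end{proof}

\subsection{Rounding a Flow}

A classical observation of \citet{Kakeya1914} is that, if each term of a convergent positive series is at most the sum of the later terms, then the subsums of the series fill an interval. We want to use this for all pairs of boxes at once. The difficulty is that the signs chosen for the different pairs must come from a permutation. We arrange this by cancelling cycles before each step, which does not alter the divergence.

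\begin{lemma} \label{lem:round}
Let $u^1,u^2,\ldots$ be capacities with finite sum $U$, and let $E$ be a capacity such that
\begin{equation} \label{eq:kakeya}
u^h\leq E+\sum_{l>h}u^l,\qquad h=1,2,\ldots.
\end{equation}
For every flow $f$ with $|f|\leq U$ there are permutations $\sigma_1,\sigma_2,\ldots$ such that
\[
\Big|\partial_if-\sum_{h\geq1}\partial_iu^h[\sigma_h]\Big|\leq\sum_{j}E_{ij},\qquad i=1,\ldots,n.
\]
\end{lemma}

\begin{proof}
Put $R^h\equiv\sum_{l>h}u^l$. Starting from $f^0\equiv f$, we construct permutations $\sigma_h$ and flows $f^h$ with
\begin{equation} \label{eq:invariant}
|f^h|\leq R^h+E\qquad\text{and}\qquad\partial f=\sum_{l\leq h}\partial u^l[\sigma_l]+\partial f^h.
\end{equation}
Since $R^h\to0$, the lemma follows on letting $h\to\infty$.

Given $f^{h-1}$, draw an arc from $j$ to $i$ whenever the $(i,j)$ entry is positive. If the arcs contain a directed cycle, decrease all entries along it by the smallest of them, and adjust the transposed entries to keep antisymmetry. The divergence is unchanged, no entry grows in absolute value, at least one arc disappears, and no arc is created. After finitely many such steps we reach a flow $\tilde f$ with no directed cycle, with $\partial\tilde f=\partial f^{h-1}$, and with $|\tilde f|\leq R^{h-1}+E$.

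Let $\sigma_h$ be an ordering of the boxes in which all arcs of $\tilde f$ point forwards, and put $f^h\equiv\tilde f-u^h[\sigma_h]$. The identity in \eqref{eq:invariant} holds. If $j$ precedes $i$ in $\sigma_h$, then $0\leq\tilde f_{ij}\leq R^{h-1}_{ij}+E_{ij}$, so
\[
-u^h_{ij}\leq f^h_{ij}\leq R^h_{ij}+E_{ij}.
\]
By \eqref{eq:kakeya} and antisymmetry, $|f^h|\leq R^h+E$.
\end{proof}

A first consequence is the standard description of a graphic zonotope by permutations.

\begin{lemma} \label{lem:cara}
If $U$ is an $n\times n$ capacity and $f$ is a flow with $|f|\leq U$, then $\partial f$ is a convex combination of at most $n$ vectors of the form $\partial U[\sigma]$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:round} with $u^h=2^{-h}U$ and $E=0$ places $\partial f$ in the convex hull of the finitely many vectors $\partial U[\sigma]$. They lie in a subspace of dimension $n-1$, so Carath\'eodory's theorem applies.
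\end{proof}

\begin{proposition} \label{prop:test}
An interior hiding strategy $\p$ is optimal if and only if there is a flow $f$ with $|f|\leq W$ and $c_i+\partial_if=p_iv(\p)$ for $i=1,\ldots,n$.
\end{proposition}

\begin{proof}
If $\p$ is optimal, take the flow of an optimal search strategy and use Theorem \ref{thm:CLG} and Lemma \ref{lem:flow}. Conversely, suppose that $f$ exists. Each $W[\sigma]$ is the flow of an element of $\widehat\C_\p$, so Lemmas \ref{lem:flow} and \ref{lem:cara} give a mixture $\eta$ of such sequences with $V_i(\eta)=v(\p)$ for all $i$. By Theorem \ref{thm:CLG}, $\p$ is optimal.
\end{proof}

The optimality test of \citet{CLG} solves a matrix game with up to $n!$ columns. Once $W$ and the $c_i$ have been evaluated, Proposition \ref{prop:test} replaces that game by one maximum flow problem on $n+2$ nodes.

\section{Existence of Optimal Search Strategies with Few Sequences} \label{sec:upper}

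We now prove the upper bounds. In both constructions, the probabilities of the sequences are fixed first, and Lemma \ref{lem:round} then decides how each sequence breaks each tie.

\subsection{Mixtures with Binary Weights}

For $k\geq1$, define probabilities
\[
\lambda_a\equiv\frac{2^{k-a}}{2^k-1},\qquad a=1,\ldots,k.
\]
Each $\lambda_a$ exceeds the sum of the later ones by $1/(2^k-1)$. Hence, for $z\in[0,1)$,
\begin{equation} \label{eq:excess}
\lambda_a-\sum_{b>a}\lambda_b-\frac{z}{1-z}=\frac{1-2^kz}{(2^k-1)(1-z)}.
\end{equation}

\begin{theorem} \label{thm:binary}
Let $\p$ be an optimal hiding strategy in $G$, and let $k\geq1$. There are $\xi_1,\ldots,\xi_k\in\C_\p$ such that the strategy $\eta$ which plays $\xi_a$ with probability $\lambda_a$ satisfies
\begin{equation} \label{eq:main}
|V_i(\eta)-v^*|\leq\frac{q_i}{2(2^k-1)}\sum_{j\neq i}t_j\,\frac{\max\{0,1-2^k\rho_{ij}\}}{1-\rho_{ij}},\qquad i=1,\ldots,n.
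\end{equation}
In particular, the following hold.
\begin{enumerate}[label={[\arabic*.]}]
\item If $\rho_{ij}\geq2^{-k}$ for all $i\neq j$, then $\eta$ is optimal. Thus every cyclic game with parameter $\rho$ has $\kappa(G)\leq\lceil\log_2(1/\rho)\rceil$.
\item In every game, $\displaystyle\max_iV_i(\eta)\leq\Big(1+\frac{q_{\max}^2}{2^k-1}\Big)v^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:test}, there is a flow $f$ with $|f|\leq W$ and $c_i+\partial_if=p_iv^*$ for all $i$. Consider the list of capacities
\[
\lambda_1w^1,\ldots,\lambda_kw^1,\ \lambda_1w^2,\ldots,\lambda_kw^2,\ \ldots,
\]
whose sum is $W$, and put
\[
E_{ij}\equiv\frac{\max\{0,1-2^k\rho_{ij}\}}{(2^k-1)(1-\rho_{ij})}\,\max_sw^s_{ij},\qquad i\neq j.
\]
We check \eqref{eq:kakeya} for the $(i,j)$ entry of $\lambda_aw^s$. There is nothing to prove if $w^s_{ij}=0$. Otherwise, by \eqref{eq:tail}, the $(i,j)$ entries of the later capacities sum to
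\[
\Big(\sum_{b>a}\lambda_b+\frac{\rho_{ij}}{1-\rho_{ij}}\Big)w^s_{ij},
\]
and by \eqref{eq:excess} this is at least $\lambda_aw^s_{ij}-E_{ij}$.

Lemma \ref{lem:round} now assigns a permutation $\sigma_{s,a}$ to each capacity $\lambda_aw^s$. Let $\xi_a\in\C_\p$ search level $s$ in the order $\sigma_{s,a}$. The flow of $\eta$ is $f'\equiv\sum_{s,a}\lambda_aw^s[\sigma_{s,a}]$, so Lemma \ref{lem:flow} gives
\[
p_i|V_i(\eta)-v^*|=|\partial_if'-\partial_if|\leq\sum_jE_{ij}.
\]
The first inequality in \eqref{eq:tail} yields \eqref{eq:main}, and [1.] follows at once.

For [2.], note that all indices against $\peq$ are at most $1/M$, so a look of duration $t_i$ finds the hider with probability at most $t_i/M$. Under any search sequence, a hider using $\peq$ is therefore found by time $y$ with probability at most $y/M$. Hence
\[
v^*\geq\int_0^M(1-y/M)\,dy=\frac M2\geq\frac{1}{2q_{\max}}\sum_jt_j.
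\]
The last fraction in \eqref{eq:main} is at most $1$, so the right-hand side of \eqref{eq:main} is at most $q_{\max}^2v^*/(2^k-1)$.
\end{proof}

With $k=1$, Theorem \ref{thm:binary} gives an optimal pure strategy in every cyclic game with $\rho\geq1/2$. This includes every game with a common detection probability $q\leq1/2$. The threshold cannot be lowered for any $n\geq2$, since identical boxes with $q>1/2$ admit no optimal pure strategy \citep[Corollary 17]{BLL}. In an arbitrary game, some pure strategy is within a factor $1+q_{\max}^2$ of the value.

\begin{example}
Take $q_1=q_2=q_3=1/2$ and $(t_1,t_2,t_3)=(1,2,3)$, a game outside the range $q\leq1/n$. Against $\peq$, every level contains all three boxes. Let $\xi$ search the levels in the orders
\[
321,\ 123,\quad\text{followed by}\quad231,\ 132,\ 132,\ 123\quad\text{repeated forever.}
\]
Measured from the start of a level, the orders $321$, $123$, $231$ and $132$ finish the three boxes at times $(6,5,3)$, $(1,3,6)$, $(6,2,5)$ and $(1,6,4)$. The level in which the hider is found starts at expected time $6$, and
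\[
\tfrac12(6,5,3)+\tfrac14(1,3,6)+\tfrac1{60}\big[8(6,2,5)+6(1,6,4)+(1,3,6)\big]=\tfrac{25}{6}(1,1,1).
\]
Hence $V_i(\xi)=61/6$ for all $i$, and $\xi$ is optimal by Theorem \ref{thm:CLG}.
\end{example}

\subsection{Arbitrary Detection Probabilities}

We turn to exact optimality in games that need not be cyclic. A \emph{class} is a maximal set of boxes with the same detection probability. Against an optimal hiding strategy, the boxes of a class are always tied.

\begin{lemma} \label{lem:class}
If $\p$ is optimal and $q_i=q_j$, then $\psi_i=\psi_j$.
\end{lemma}

\begin{proof}
Suppose that $\psi_i>\psi_j$. Every $\xi\in\C_\p$ then makes the look $(i,m)$ before the look $(j,m)$, for every $m$. The end times of these looks have the same weight $q_ir_i^m$ in $V_i(\xi)$ and $V_j(\xi)$ respectively, so $V_i(\xi)<V_j(\xi)$. No mixture of elements of $\C_\p$ can then have $V_i=V_j$, contrary to Theorem \ref{thm:CLG}.
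\end{proof}

The proof of the next theorem uses $d$ sequences to balance the classes against one another. It then splits the most likely of these sequences into $k$ copies, which is enough to balance the boxes inside all the classes simultaneously.

\begin{theorem} \label{thm:types}
Suppose that $G$ has $d$ classes, and let $k\geq1$ be such that $r_i\geq2^{-k}$ for every box $i$ that is not alone in its class. For any optimal hiding strategy $\p$, some mixture of at most $d-1+k$ elements of $\C_\p$ is optimal. In particular, every game satisfies
\[
\kappa(G)\leq\min\left\{n,\ d-1+\left\lceil\log_2\frac1{1-q_{\max}}\right\rceil\right\}.
\]
\end{theorem}

\begin{proof}
Let $I_1,\ldots,I_d$ be the classes. By Lemma \ref{lem:class}, each $B_s$ is a union of classes. Take $f$ as in Proposition \ref{prop:test}, and define a $d\times d$ flow $\bar f$ and a $d\times d$ capacity $\bar W$ by
\[
\bar f_{gh}\equiv\sum_{i\in I_g}\sum_{j\in I_h}f_{ij},\qquad\bar W_{gh}\equiv\sum_{i\in I_g}\sum_{j\in I_h}W_{ij},\qquad g\neq h.
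\]
Then $|\bar f|\leq\bar W$, and $\partial_g\bar f=\sum_{i\in I_g}\partial_if$ by antisymmetry. By Lemma \ref{lem:cara} in dimension $d$, there are $d'\leq d$ permutations $\pi_1,\ldots,\pi_{d'}$ of the classes and probabilities $\mu_1\geq\cdots\geq\mu_{d'}$ with
\[
\partial\bar f=\sum_{b=1}^{d'}\mu_b\,\partial\bar W[\pi_b].
\]

We construct a mixture $\eta$ of $d'-1+k$ sequences. Of these, $k$ have class ordering $\pi_1$ and probabilities $\mu_1\lambda_1,\ldots,\mu_1\lambda_k$. For each $b=2,\ldots,d'$, one has class ordering $\pi_b$ and probability $\mu_b$. In each level, a sequence takes the classes present according to its class ordering, and searches each of them in one uninterrupted \emph{block}. The orders inside the blocks will be chosen below. Whatever they are, all the sequences lie in $\C_\p$, and for $g\neq h$ the entries of the flow of $\eta$ in $I_g\times I_h$ sum to $\sum_b\mu_b\bar W[\pi_b]_{gh}$. By Lemma \ref{lem:flow},
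\begin{equation} \label{eq:classavg}
\sum_{i\in I_g}p_iV_i(\eta)=\sum_{i\in I_g}c_i+\partial_g\bar f=v^*\sum_{i\in I_g}p_i,\qquad g=1,\ldots,d.
\end{equation}
It remains to make $V_i(\eta)$ constant on each class. The start time of a block does not depend on the order inside any block, so the classes can be treated separately.

Fix a class $I$ with at least two boxes. Let $q$ be its detection probability, $r\equiv1-q\geq2^{-k}$, and $T\equiv\sum_{i\in I}t_i$. Define a capacity on $I$ by $U_{ij}\equiv t_it_j/2$ for $i\neq j$. If a block of $I$ is searched in the order $\sigma$, then the search of box $i$ ends
\[
\frac{T+t_i}2+\frac{\partial_iU[\sigma]}{t_i}
\]
time units after the block starts. Give the $(m+1)$st block of $I$ in a sequence a weight equal to $qr^m$ times the probability of that sequence. Then
\begin{equation} \label{eq:inside}
V_i(\eta)=S+\frac{T+t_i}2+\frac1{t_i}\sum_{\text{blocks}}(\text{weight of block})\,\partial_iU[\text{order in block}],\qquad i\in I,
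\end{equation}
where $S$, the weighted average of the start times of the blocks, does not depend on $i$.

Consider the flow on $I$ given by $f^I_{ij}\equiv U_{ij}(t_j-t_i)/T$. It satisfies $|f^I|\leq U$ and
\[
\frac{\partial_if^I}{t_i}=\frac1{2T}\sum_{j\in I}t_j^2-\frac{t_i}2.
\]
Hence, if the sum in \eqref{eq:inside} equals $\partial_if^I$ for all $i\in I$, then $V_i(\eta)$ is constant on $I$. To arrange this, we apply Lemma \ref{lem:round} with $E=0$ to $f^I$ and the capacities
\[
\mu_2U,\ldots,\mu_{d'}U,\quad\text{followed by}\quad\mu_1\lambda_1qr^mU,\ldots,\mu_1\lambda_kqr^mU\quad\text{for }m=0,1,\ldots.
\]
Their sum is $U$. Condition \eqref{eq:kakeya} holds for $\mu_bU$ because $\mu_b\leq\mu_1$ and the second part of the list sums to $\mu_1U$. It holds for the second part by \eqref{eq:excess} with $z=r\geq2^{-k}$. For $b\geq2$, the sequence with probability $\mu_b$ uses the permutation assigned to $\mu_bU$ in all its blocks of $I$. The sequence with probability $\mu_1\lambda_a$ uses the permutation assigned to $\mu_1\lambda_aqr^mU$ in its $(m+1)$st block of $I$. The sum in \eqref{eq:inside} is then $\partial_if^I$.

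By \eqref{eq:classavg}, $V_i(\eta)=v^*$ for every box $i$, so $\eta$ is optimal. The final inequality of the theorem follows by taking $k=\lceil\log_2(1/(1-q_{\max}))\rceil$ and using [3.] of Theorem \ref{thm:CLG}.
\end{proof}

When the detection probabilities are all different, we may take $k=1$. The sequences constructed are then consistent, and we recover the statement of \citet{CLG}. In general, the balancing problem inside a class is the game with perfect detection, for which \citet{Condon2009} give an optimal strategy using one permutation per box.

\section{Lower Bounds on the Number of Sequences} \label{sec:lower}

This section examines how far the bounds of Section \ref{sec:upper} could be improved. A dimension count handles typical search times, and an explicit family of cyclic games handles Theorem \ref{thm:binary}.

\subsection{Typical Search Times}

Fix $q_1,\ldots,q_n$ and let the column vector $\mathbf t=(t_1,\ldots,t_n)^\top$ vary. Let $A_{ij}(\eta)$ be the expected number of searches made of box $j$ when the hider is in box $i$. The matrix $A(\eta)$ does not depend on $\mathbf t$, and an optimal $\eta$ satisfies $A(\eta)\mathbf t=v^*\one$. For a Gittins search sequence $\xi$,
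\begin{equation} \label{eq:A}
A_{ii}(\xi)=\frac1{q_i},\qquad A_{ij}(\xi)=\sum_{m,l\geq0}q_ir_i^m\,\mathbb I\{(j,l)\text{ precedes }(i,m)\}\quad(i\neq j).
\end{equation}

\begin{lemma} \label{lem:pd}
Let $\p$ be interior, let $\eta$ mix elements of $\C_\p$, and let $D\equiv\operatorname{diag}(\psi_i/q_i)$. Then $\mathbf z^\top DA(\eta)\mathbf z>0$ for all $\mathbf z\neq0$. If $i\neq j$, $q_i=q_j$ and $\psi_i=\psi_j$, then $A_{ij}(\eta)+A_{ji}(\eta)=(1+r_i)/q_i$.
\end{lemma}

\begin{proof}
Let $N_i(y)$ be the number of looks in box $i$ with index greater than $y$, and put
\[
K_{ij}\equiv\int_0^\infty N_i(y)N_j(y)\,dy=\sum_{m,l\geq0}\min\{\psi_ir_i^m,\psi_jr_j^l\}.
\]
We have $K_{ii}=\psi_i\sum_m(2m+1)r_i^m=\psi_i(1+r_i)/q_i^2<\infty$, and $K$ is a Gram matrix, hence positive semidefinite. Write $A=A(\eta)$. Of two looks in a Gittins search sequence, the later one has the minimum of the two indices. So \eqref{eq:A} gives $(DA)_{ij}+(DA)_{ji}=K_{ij}$ for $i\neq j$, while $2(DA)_{ii}=K_{ii}+D_{ii}$. Thus $DA+(DA)^\top=K+D$ is positive definite. The second claim follows because $K_{ij}=K_{ii}$ in that case.
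\end{proof}

\begin{lemma} \label{lem:dim}
For $i\neq j$ and $Y>0$, let $F_{ij}(Y)$ be the set of values $A_{ij}(\xi)$, taken over all $\mathbf t$, all interior $\p$ with $\psi_j/\psi_i\leq Y$, and all $\xi\in\C_\p$ that break every tie between $i$ and $j$ the same way. Then $F_{ij}(Y)$ is bounded and has upper box dimension zero.
\end{lemma}

\begin{proof}
Put $y\equiv\psi_j/\psi_i$. The look $(j,l)$ precedes $(i,m)$ if and only if $r_i^mr_j^{-l}\in J$, where $J$ is $(0,y)$ or $(0,y]$ according to how the ties are broken. For each $m$, only $O(m+1)$ values of $l$ satisfy $r_i^mr_j^{-l}\leq Y$, with a constant depending on $r_i$, $r_j$ and $Y$. The terms of \eqref{eq:A} with $m\geq H$ therefore contribute $O(Hr_i^H)$. Since the intervals $J$ are nested, the sum of the terms with $m<H$ takes $O(H^2)$ values. So for every $H\geq1$, the set $F_{ij}(Y)$ is covered by $O(H^2)$ intervals of length $O(Hr_i^H)$, and the claim follows.
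\end{proof}

We use the following standard facts \citep[Chapters 2, 3 and 7]{Falconer2003}. Upper box dimension is subadditive under products. If $F$ has upper box dimension at most $\Delta$, then $\mathbb R^m\times F$ has Hausdorff dimension at most $m+\Delta$. Locally Lipschitz maps do not increase Hausdorff dimension. A subset of $\mathbb R^n$ of Hausdorff dimension less than $n$ is Lebesgue null.

\begin{theorem} \label{thm:generic}
Fix $q_1,\ldots,q_n$, taking $d$ distinct values. For almost every $\mathbf t\in(0,\infty)^n$, the following hold.
\begin{enumerate}[label={[\arabic*.]}]
\item If $\p$ is optimal, then no mixture of fewer than $n$ elements of $\widehat\C_\p$ is optimal.
\item If $\rho_{ij}=0$ whenever $q_i\neq q_j$, then $\kappa(G)\geq d$.
\item If all boxes have overlook probability $r$, then $\kappa(G)\geq n/(1+\Delta)$, where $\Delta\equiv\log(n!)/\log(1/r)$.
\end{enumerate}
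\end{theorem}

\begin{proof}
We prove [1.] and [2.] together. Partition the boxes into groups $I_1,\ldots,I_\nu$, using singletons for [1.] and classes for [2.]. Suppose that the statement fails at $\mathbf t$. Then there are an optimal $\p$ and an optimal $\eta$ mixing $\xi_1,\ldots,\xi_k\in\C_\p$ with probabilities $\mu_1,\ldots,\mu_k$, where $k<\nu$. For any two boxes in different groups, each $\xi_a$ breaks all ties between them the same way. In [1.] this is because $\xi_a$ is consistent, and in [2.] because the two boxes tie at most once.

Let $\mathbf T$ be the vector with entries $T_g\equiv\sum_{i\in I_g}t_i$. Let $P$ be the $n\times\nu$ matrix with $P_{ig}\equiv t_i/T_g$ for $i\in I_g$ and zeros elsewhere. Then $\mathbf t=P\mathbf T$, each column of $P$ sums to $1$, and $P$ is described by $n-\nu$ parameters. The matrix $\bar A\equiv P^\top A(\eta)P$ satisfies $\bar A\mathbf T=v^*\one$. By Lemma \ref{lem:class}, the diagonal of $D$ is constant on groups, so $DP=P\bar D$ for a diagonal matrix $\bar D$. For $\mathbf z\neq0$, Lemma \ref{lem:pd} gives $\mathbf z^\top\bar D\bar A\mathbf z=(P\mathbf z)^\top DA(\eta)(P\mathbf z)>0$. Hence $\bar A$ is invertible, and
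\begin{equation} \label{eq:recover}
\mathbf t=v^*P\bar A^{-1}\one.
\end{equation}

By the second claim of Lemma \ref{lem:pd}, the diagonal entries of $\bar A$ are fixed polynomials in $P$. The other entries are fixed polynomials in $P$, the $\mu_a$, and the numbers $A_{ij}(\xi_a)$ with $i$ and $j$ in different groups. For a large enough integer $Y$, each of these numbers lies in the corresponding set $F_{ij}(Y)$. So \eqref{eq:recover} expresses $\mathbf t$ as the value of a fixed rational map at a point of
\[
\mathbb R^{1+(n-\nu)+(k-1)}\times F
\]
where $\det\bar A\neq0$. Here $F$ is a finite product of sets $F_{ij}(Y)$, which has upper box dimension zero by Lemma \ref{lem:dim}. The map is locally Lipschitz where $\det\bar A\neq0$, so the image has Hausdorff dimension at most $n-\nu+k<n$. The union of these images over $Y$ and $k$ is null.

For [3.], Lemma \ref{lem:class} shows that every level against an optimal $\p$ contains all the boxes. A sequence with permutations $\sigma_1,\sigma_2,\ldots$ then has
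\[
A_{ij}(\xi)=\frac r{1-r}+\sum_{s\geq1}(1-r)r^{s-1}\,\mathbb I\{j\text{ precedes }i\text{ in }\sigma_s\},\qquad i\neq j.
\]
For every $H$, the set of all such matrices is covered by $(n!)^H$ cubes of side $r^H$, so it has upper box dimension at most $\Delta$. If an optimal $\eta$ mixes $k$ sequences, then $\mathbf t=v^*A(\eta)^{-1}\one$ by Lemma \ref{lem:pd}. As before, $\mathbf t$ lies in a fixed set of Hausdorff dimension at most $1+(k-1)+k\Delta$, which is null if $k(1+\Delta)<n$.
\end{proof}

Part [1.] shows that consistency has to be given up in Section \ref{sec:upper}. Under the hypothesis of [2.], if $q_{\max}\leq1/2$, then Theorems \ref{thm:types} and \ref{thm:generic} give $\kappa(G)=d$ for almost every $\mathbf t$. For any acyclic choice of detection probabilities, they give $\kappa(G)=n$ for almost every $\mathbf t$. In [3.], put $L\equiv\log_2(1/r)$ and $n=\lceil L\rceil$. As $r\to0$, the lower bound is $(1+o(1))L/\log_2L$, to be compared with the upper bound $\lceil L\rceil$, which holds for all $n$.

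\subsection{Extremal Cyclic Games}

The games below have one slow box and many very fast ones. To equalize the payoffs, the searcher must let each fast box win its ties against the slow box with a prescribed discounted frequency, and these frequencies are spread throughout $[0,1]$. With $k$ sequences, however, the attainable frequencies lie in $2^k$ intervals of length $\rho$.

Let $0<\rho<1$ and $0<\delta\leq1/4$. For $h\geq1$, put
\[
q\equiv1-\rho,\qquad\beta\equiv\frac\delta{1+\delta},\qquad q_h\equiv1-\rho^{1/h},\qquad y_h\equiv\frac{\beta q}{q_h}.
\]
Let $N$ be the largest $h$ with $y_h\leq1-\delta$. Since $y_2=\beta(1+\sqrt\rho)\leq2\delta$ and $q_h\leq\ln(1/\rho)/h$, we have
\begin{equation} \label{eq:N}
2\leq N\leq\frac{\ln(1/\rho)}{\beta q}.
\end{equation}
The game $G(\rho,\delta)$ has boxes $0,1,\ldots,N$, detection probabilities $q_0\equiv q,q_1,\ldots,q_N$, and search times
\[
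t_0\equiv1,\qquad t_1\equiv\delta,\qquad t_2=\cdots=t_N=\tau\equiv\frac{\beta\delta q}{2N^2}.
\]
It is cyclic with parameter $\rho$. The next lemma is proved in Appendix \ref{app:extremal}.

\begin{lemma} \label{lem:extremal}
In $G(\rho,\delta)$, the hiding strategy $\peq$ is optimal, and both $M$ and $v^*$ are at most $2/q$. If $2^k(\rho+10\delta)<1$, then every mixture $\eta$ of at most $k$ elements of $\C_{\peq}$ has $|V_i(\eta)-v^*|>\beta\delta$ for some box $i$.
\end{lemma}

A nearly optimal strategy may use sequences outside $\C_{\peq}$. We deal with these by sorting their looks.

\begin{lemma} \label{lem:sort}
Let $\p$ be interior, and suppose that $\gamma_{s+1}\leq(1-\chi)\gamma_s$ for all $s$, where $\chi>0$. For every search sequence $\xi$ with $v(\p,\xi)<\infty$ there is $\xi'\in\C_\p$ such that, for every box $i$,
\[
p_i|V_i(\xi)-V_i(\xi')|\leq\frac{v(\p,\xi)-v(\p)}\chi.
\]
\end{lemma}

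\begin{proof}
Since $v(\p,\xi)$ is finite, $\xi$ contains every look. Let $\xi'\in\C_\p$ order the looks within each level as $\xi$ does. Write $t(\ell)$ and $\gamma(\ell)$ for the duration and index of a look $\ell$. Then $p_iV_i(\xi)$ is the sum of $\gamma(\ell)t(\ell)t(\ell')$ over all looks $\ell$ in box $i$ and all looks $\ell'$ made no later than $\ell$, and likewise for $\xi'$. The two sequences order a pair $\{\ell,\ell'\}$ differently exactly when $\xi$ puts a look of strictly smaller index first. Summing over these pairs,
\begin{align*}
v(\p,\xi)-v(\p)&=\sum t(\ell)t(\ell')\,|\gamma(\ell)-\gamma(\ell')|,\\
p_i|V_i(\xi)-V_i(\xi')|&\leq\sum t(\ell)t(\ell')\max\{\gamma(\ell),\gamma(\ell')\}.
\end{align*}
Each such pair has $|\gamma(\ell)-\gamma(\ell')|\geq\chi\max\{\gamma(\ell),\gamma(\ell')\}$, which gives the result.
\end{proof}

\begin{theorem} \label{thm:sharp}
The bounds of Theorem \ref{thm:binary} are sharp in the following sense.
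\begin{enumerate}[label={[\arabic*.]}]
\item For every $\rho\in(0,1)$, the maximum of $\kappa(G)$ over all cyclic games with parameter $\rho$ is exactly $\lceil\log_2(1/\rho)\rceil$.
\item There is an absolute constant $C$ with the following property. For every $k\geq1$ there is a game in which each mixture $\eta$ of at most $k$ search sequences has $\max_iV_i(\eta)\geq(1+2^{-Ck})v^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For [1.], the upper bound is in Theorem \ref{thm:binary}. Put $k\equiv\lceil\log_2(1/\rho)\rceil-1$. Then $2^k\rho<1$, so $2^k(\rho+10\delta)<1$ for small $\delta$. By Lemma \ref{lem:extremal} and [2.] of Theorem \ref{thm:CLG}, every optimal search strategy in $G(\rho,\delta)$ mixes more than $k$ sequences.

For [2.], take $G(\rho,\delta)$ with $\rho=2^{-k-1}$ and $\delta=2^{-k-5}$. Then $2^k(\rho+10\delta)<1$ and $q\geq3/4$. Let $\p=\peq$, whose least entry satisfies $p_{\min}\geq\tau/M\geq\tau q/2$. Every index has the form $\rho^{m/h}/M$ with $1\leq h\leq N$, and two distinct exponents differ by at least $1/N^2$. Since $1-\rho^{1/N^2}\geq q/N^2$, Lemma \ref{lem:sort} applies with $\chi\equiv q/N^2$.

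Suppose that $\eta$ mixes at most $k$ sequences and $\max_iV_i(\eta)=v^*+\epsilon<\infty$. Replace each sequence by the one given by Lemma \ref{lem:sort}, and call the resulting mixture $\eta'$. As $v(\p,\eta)-v(\p)\leq\epsilon$, we have
\[
V_i(\eta')\leq v^*+\epsilon+\frac{\epsilon}{\chi p_{\min}}\leq v^*+\frac{2\epsilon}{\chi p_{\min}}\qquad\text{for all }i.
\]
Together with $\sum_ip_iV_i(\eta')=v^*$, this gives $|V_i(\eta')-v^*|\leq2\epsilon/(\chi p_{\min}^2)$ for all $i$. Lemma \ref{lem:extremal} now implies that $\epsilon>\beta\delta\chi p_{\min}^2/2$. By \eqref{eq:N}, $N\leq2^{O(k)}$, so each of $\beta$, $\delta$, $\chi$ and $p_{\min}$ is at least $2^{-O(k)}$, with absolute constants. Since $v^*\leq2/q<3$, the claim follows.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

The number of sequences that the searcher needs can be bounded in terms of the set of detection probabilities alone. Ties that recur let the searcher compensate later for favouring a box now, and all pairs of boxes can be compensated in parallel. This gives the exact worst case $\lceil\log_2(1/\rho)\rceil$ for cyclic games, the exact worst case $d$ for games with $d$ distinct detection probabilities of at most $1/2$, and the order $\log(1/\epsilon)$ for a relative error $\epsilon$ in arbitrary games.

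Two gaps remain. When all boxes have the same overlook probability $r$, we have only placed the worst case between $(1+o(1))L/\log_2L$ and $\lceil L\rceil$, where $L=\log_2(1/r)$. Also, the worst-case relative error with $k$ sequences lies between $2^{-Ck}$ and $1/(2^k-1)$, and we have not determined the correct constant in the exponent.

\appendix
\section{Proof of Lemma \ref{lem:extremal}} \label{app:extremal}

Throughout, $\p=\peq$ and $e\equiv N^2\tau/q=\beta\delta/2$. We call boxes $2,\ldots,N$ \emph{fast}.

\paragraph{The numbers $y_h$.}
Put $\Lambda\equiv\ln(1/\rho)\geq q$. As a function of real $h>0$, the quantity $1/q_h$ has derivative $z^2/(\Lambda\sinh^2z)$, where $z=\Lambda/(2h)$. This lies in $(0,1/\Lambda]$, so $0<y_{h+1}-y_h\leq\beta<\delta$. We also have $y_2\leq2\delta$, and $y_N>1-2\delta$ by the choice of $N$. Hence
\begin{equation} \label{eq:dense}
\text{every point of $[0,1]$ is within $2\delta$ of $y_h$ for some fast box $h$.}
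\end{equation}

\paragraph{Payoffs of Gittins search sequences.}
The look $(i,m)$ has index $r_i^m/M$. For $m\geq0$, let \emph{cycle} $m$ consist of the looks with index in $(\rho^{m+1}/M,\rho^m/M]$. A cycle contains one look in box $0$ and $h$ looks in box $h$, for $h\geq1$. It opens with a level containing all the boxes, and boxes $0$ and $1$ occur only in these opening levels. Wherever the hider is, cycle $m$ is reached with probability $\rho^m$.

Consider any mixture $\eta$ of elements of $\C_\p$. Let $e_i$ be the expected time spent in fast boxes when the hider is in box $i$. The fast boxes take at most $N^2\tau$ time units per cycle, so $0\leq e_i\leq e$. For $j\in\{0,1\}$ and $i\neq j$, put
\[
\theta_{ij}\equiv q\sum_{m\geq0}\rho^m\Pr\nolimits_\eta(i\text{ precedes }j\text{ in the opening level of cycle }m)\in[0,1].
\]
If the hider is in box $i$, then the look $(j,m)$ takes place with probability $\rho^m(1-q_i)$ when $i$ precedes $j$ in that level, and with probability $\rho^m$ otherwise. So $A_{ij}(\eta)=(1-q_i\theta_{ij})/q$. Writing $Z_i\equiv(1+\delta)/q-V_i(\eta)$, we obtain
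\begin{equation} \label{eq:Z}
Z_0=\delta\theta_{01}-e_0,\qquad Z_1=\theta_{10}-e_1,\qquad Z_h=\frac\beta{y_h}(\theta_{h0}+\delta\theta_{h1})-e_h\quad(h\geq2).
\end{equation}

Let $\xi^\circ$ be the consistent sequence with ordering $(0,1,\ldots,N)$, and let $e_i^\circ$ denote its values of $e_i$. For this sequence $\theta_{01}=1$, and every other $\theta_{ij}$ in \eqref{eq:Z} is zero. Therefore
\[
Z^*\equiv\frac{1+\delta}q-v(\p)=p_0\delta-\sum_ip_ie_i^\circ,\qquad\text{where }p_0=\frac1{qM}.
\]
Since $q\leq hq_h$, we have $1+\delta\leq qM\leq1+\delta+N^2\tau\leq1+\delta+e$. This gives $M\leq2/q$ and $\beta-e\leq p_0\delta\leq\beta$. Hence $0<\beta-2e\leq Z^*\leq\beta$, so $v(\p)\leq2/q$ and
\begin{equation} \label{eq:close}
|Z^*+x-\beta|\leq2e=\beta\delta\qquad\text{for all }x\in[0,e].
\end{equation}

\paragraph{Optimality of $\p$.}
For $i=1,\ldots,N$, put
\[
\vartheta_i\equiv\frac q{q_i}(Z^*+e_i^\circ)=\frac{y_i}\beta(Z^*+e_i^\circ).
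\]
By \eqref{eq:close}, $0\leq\vartheta_i\leq(1+\delta)y_i\leq1$. The flow of $\xi^\circ$ has $(i,0)$ entry
\[
W_{i0}=\sum_{m\geq0}\frac{\rho^m}M\cdot\frac{t_i}2=\frac{p_iq_i}{2q}.
\]
Replace this entry by $(1-2\vartheta_i)W_{i0}$ for each $i\geq1$, and change the $(0,i)$ entry to keep antisymmetry. The resulting flow $f$ has $|f|\leq W$. For $i\geq1$, \eqref{eq:Z} gives $V_i(\xi^\circ)=(1+\delta)/q+e_i^\circ$, so
\[
c_i+\partial_if=p_iV_i(\xi^\circ)-2\vartheta_iW_{i0}=p_i\Big(\frac{1+\delta}q-Z^*\Big)=p_iv(\p).
\]
The same identity holds for $i=0$, because both sides sum to $v(\p)$ over all the boxes. By Proposition \ref{prop:test}, $\p$ is optimal, and $v^*=v(\p)\leq2/q$.

\paragraph{Mixtures of $k$ sequences.}
Suppose that $\eta$ mixes at most $k$ elements of $\C_\p$ and that $|V_i(\eta)-v^*|\leq\beta\delta$ for all $i$. Let $h$ be a fast box. Then $|Z_h-Z^*|\leq\beta\delta$, so \eqref{eq:close} gives $|Z_h+e_h-\beta|\leq2\beta\delta$. By \eqref{eq:Z}, $|\theta_{h0}+\delta\theta_{h1}-y_h|\leq2\delta y_h\leq2\delta$, and therefore
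\[
|\theta_{h0}-y_h|\leq3\delta.
\]
On the other hand, the terms with $m\geq1$ contribute at most $\rho$ to $\theta_{h0}$. Hence $\theta_{h0}\in[q\omega,q\omega+\rho]$, where $\omega$ is the total probability of the sequences in which $h$ precedes $0$ in the very first level. As a subset sum of at most $k$ probabilities, $\omega$ has at most $2^k$ possible values. By \eqref{eq:dense}, every point of $[0,1]$ is then within $5\delta$ of one of at most $2^k$ intervals of length $\rho$. This forces $2^k(\rho+10\delta)\geq1$, which proves the lemma. \qed

\end{document}
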